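\documentclass[onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bG}{\mathbf{G}}
\DeclareMathOperator{\spn}{Span}

\title{A Short Proof That Simplex Codes Minimize\\ Single-Container Coverage Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the noiseless single-container model of DNA storage, the columns of a generator matrix are drawn independently and uniformly until they span $\Fq^k$. The expected number of draws is the coverage depth of the code. Kong, Elishco, Wang, and Duman, and independently Gross, Grunbaum, Bertuzzo, Yaakobi, and Ravagnani, proved that the uniform law uniquely minimizes the expected spanning time among all probability laws on $\mathrm{PG}(k-1,q)$. Hence the simplex code is, up to equivalence, the only optimal linear code with its parameters. Both proofs estimate the mass of each member of a random chain of subspaces. We give a shorter proof of the whole theorem, including uniqueness and the value of the minimum, for every prime power $q$ and every dimension $k$. It passes to the quotient by the first nonzero draw and uses induction on $k$, with a single convexity inequality. The same computation improves the quadratic stability bound of Kong \emph{et al.} by a factor of at least $k-1$.
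\end{abstract}

\section{Introduction}

A DNA storage system keeps encoded data as an unordered pool of strands. A sequencer returns random strands from this pool, so some of its reads tell the decoder nothing new. The cost of retrieval depends on how many reads are wasted in this way, and that number depends on the code.

Bar-Lev, Sabary, Gabrys, and Yaakobi~\cite{BSGY25} formalized this question as the \emph{coverage depth problem}. For a $k$-dimensional linear code $\cC\subseteq\Fq^n$, a noiseless read is a uniformly random column of a generator matrix, and decoding becomes possible once the columns read so far span $\Fq^k$. Write $\E[\cC]$ for the expected number of reads. They showed that an MDS code minimizes $\E[\cC]$ whenever the parameters admit one. Over a small field, the parameters often do not.

\subsection{Related Work}

The $q$-ary simplex code of dimension $k$ has length $[k]_q\triangleq(q^k-1)/(q-1)$, with one column for each point of $\mathrm{PG}(k-1,q)$. Bertuzzo, Ravagnani, and Yaakobi~\cite[Theorem~3.1]{BRY26} found that its coverage depth is
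\begin{equation}\label{eq:ek}
e_k\triangleq\sum_{i=0}^{k-1}\frac{q^k-1}{q^k-q^i},
\end{equation}
and conjectured that no linear code with the same parameters does better~\cite[Conjecture~3.2]{BRY26}.

Kong, Elishco, Wang, and Duman~\cite[Theorem~IV.3]{KEWD26} proved the conjecture in a stronger form: every probability law on $\mathrm{PG}(k-1,q)$ has expected spanning time at least $e_k$, and only the uniform law attains this value. Gross, Grunbaum, Bertuzzo, Yaakobi, and Ravagnani~\cite[Theorem~IV.1]{GGBYR26} obtained the same result independently, allowing the zero vector to be drawn as well. The two proofs follow the same plan. They write the expectation as an average over the random chain of subspaces visited by the process. They then bound the mean mass of each member of the chain by induction and the Cauchy--Schwarz inequality, and convert these bounds into waiting times by Jensen's inequality. A further proof, by Jin and Janzer, is reported as a private communication in~\cite[Remark~2]{GGBYR26}. We have not seen it, and our comparisons concern only the two written proofs.

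\subsection{Recovery in a Quotient Space}

After a first nonzero vector $x$ has been drawn from a space $V$, the remaining task is to span $V/\langle x\rangle$. This is the same problem in one dimension fewer, except that the draws lying in $\langle x\rangle$ have become zero.

This reduction is not new. Ellis, Ivan, and Leader~\cite[Theorem~2]{EIL25} used induction over such quotients to show that the uniform law maximizes the probability that $r\le k$ draws are linearly independent; see also van der Pol, Walsh, and Wigal~\cite{PWW25} for related bounds on matroids. Their theorem bounds the probability of finishing in exactly $k$ draws, which does not determine the expected time. Closer still, Gross \emph{et al.}~\cite[proof of Theorem~V.1]{GGBYR26} condition on the first nonzero column, pass to the quotient, and invoke the simplex theorem there, in order to prove that first-order Reed--Muller codes are optimal. Our observation is that this step, followed by one convexity inequality, proves the simplex theorem itself.

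\subsection{Main Contributions}

All results below concern independent noiseless draws from a single container, over an arbitrary finite field.
\begin{itemize}
\item We give a short, self-contained proof of~\cite[Theorem~IV.3]{KEWD26} and~\cite[Theorem~IV.1]{GGBYR26}, including the equality cases. It needs no chain of subspaces, no estimate on intermediate spans, and no separate evaluation of the uniform law.
\item For $k\ge2$, we read off from the proof a stability bound whose constant exceeds that of~\cite[Corollary~IV.4]{KEWD26} by the factor $e_{k-1}\ge k-1$.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:setting} fixes the notation and records the recursion. Section~\ref{sec:simplex} proves the theorem and its two corollaries. Section~\ref{sec:conclusion} mentions questions that the argument does not settle.

\section{Problem Setting and a General Recursion}\label{sec:setting}

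\subsection{Coverage Depth of a Probability Law}

Fix a prime power $q$, and let $V$ be a vector space of dimension $k\ge1$ over $\Fq$. A \emph{point} of $V$ is a one-dimensional subspace. The set of all $[k]_q$ points is denoted by $\PP(V)$.

\begin{problem}[Coverage depth of a law]
Given a probability law $\mu$ on $V$, let $X_1,X_2,\ldots$ be independent draws from $\mu$, and put
\[
\tau\triangleq\inf\{t\ge1:\spn(X_1,\ldots,X_t)=V\},\qquad E(\mu)\triangleq\E[\tau].
\]
Find the smallest possible value of $E(\mu)$ and the laws that attain it.
\end{problem}

We call $\mu$ \emph{spanning} if its support spans $V$. In that case $k$ consecutive draws form a basis with a fixed positive probability, so $E(\mu)<\infty$. Otherwise $E(\mu)=\infty$. The \emph{mass} of a point $p$ and the \emph{nonzero mass} of $\mu$ are, respectively,
\[
\pi_p\triangleq\mu(p\setminus\{0\}),\qquad s\triangleq1-\mu(\{0\})=\sum_{p\in\PP(V)}\pi_p .
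\]
A law $\pi$ on $\PP(V)$ is the case $s=1$: represent each point by one of its nonzero vectors. We then write $E(\pi)$, and we denote the uniform law on $\PP(V)$ by $u$.

\subsection{Conditioning on the First Nonzero Draw}

For $k\ge2$ and a point $p$, let $\mu/p$ be the law of the image of $X_1$ in $V/p$. If $\mu$ is spanning, then so is $\mu/p$, and its nonzero mass is $s-\pi_p>0$.

\begin{lemma}\label{lem:rec}
If $k\ge2$ and $\mu$ is spanning, then
\begin{equation}\label{eq:rec}
s\,E(\mu)=1+\sum_{p\in\PP(V)}\pi_p\,E(\mu/p).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The first nonzero draw arrives at mean time $1/s$, and it spans $p$ with probability $\pi_p/s$. Given its time and its value, the later draws are still independent with law $\mu$. Together with $p$, they span $V$ exactly when their images span $V/p$. Therefore $E(\mu)=1/s+\sum_p(\pi_p/s)\,E(\mu/p)$.
\end{IEEEproof}

\section{Optimality of Simplex Codes}\label{sec:simplex}

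\subsection{The Lower Bound and Its Equality Case}

We keep the factor $s$ in the statement so that it can be applied to quotients.

\begin{theorem}\label{thm:main}
Let $k\ge1$, and let $\mu$ be a spanning law on a $k$-dimensional space $V$ over $\Fq$, with nonzero mass $s$. Then
\[
s\,E(\mu)\ge e_k,
\]
with equality if and only if all points have the same mass. In particular, every probability law $\pi$ on $\mathrm{PG}(k-1,q)$ satisfies
\[
E(\pi)\ge E(u)=\sum_{i=0}^{k-1}\frac{q^k-1}{q^k-q^i},
\]
with equality if and only if $\pi=u$.
\end{theorem}

\begin{IEEEproof}
We use induction on $k$. For $k=1$ there is only one point, and $E(\mu)=1/s=e_1/s$.

Let $k\ge2$ and $N\triangleq[k]_q$. The induction hypothesis gives $E(\mu/p)\ge e_{k-1}/(s-\pi_p)$ for every point $p$, so by~\eqref{eq:rec},
\begin{equation}\label{eq:step}
s\,E(\mu)\;\ge\;1+e_{k-1}\sum_{p}\frac{\pi_p}{s-\pi_p}\;\ge\;1+e_{k-1}\,\frac{N}{N-1}\;=\;e_k .
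\end{equation}
The second inequality holds because $x\mapsto x/(s-x)$ is strictly convex on $[0,s)$ and the $N$ numbers $\pi_p$ have average $s/N$. The final equality holds because
\[
\frac{N}{N-1}\,e_{k-1}=\frac{q^k-1}{q^k-q}\sum_{i=0}^{k-2}\frac{q^k-q}{q^k-q^{i+1}}=e_k-1 .
\]

By strict convexity, the second inequality in~\eqref{eq:step} is tight exactly when all $\pi_p$ are equal. In that case the first is tight as well, by induction: each point of $V/p$ is the image of exactly $q$ points of $V$, so all points have the same mass under $\mu/p$.

The last assertion is the case $s=1$, since $E(\pi)=\infty$ when $\pi$ is not spanning.
\end{IEEEproof}

\begin{remark}\label{rem:compare}
The proofs in~\cite{KEWD26,GGBYR26} first bound the mean mass of the span at each stage. They then need a second inequality, because the waiting time is not a linear function of that mass. Here the induction hypothesis is already a statement about waiting time, so the auxiliary estimate (\cite[Lemma~IV.2]{KEWD26}, \cite[Lemma~IV.2]{GGBYR26}) has no counterpart. The extremal value also comes out of the induction. For $q=2$, for instance, \eqref{eq:step} gives $e_1=1$, $e_2=1+\frac32=\frac52$, and $e_3=1+\frac76\cdot\frac52=\frac{47}{12}$.
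\end{remark}

\subsection{Uniqueness and Stability}

We first translate the theorem into a statement about codes, which contains~\cite[Conjecture~3.2]{BRY26}.

\begin{corollary}\label{cor:codes}
Let $\cC$ be an $[n,k]_q$ linear code with generator matrix $\bG$, where zero columns and repeated columns are allowed. Then $\E[\cC]\ge e_k$, with equality if and only if every point of $\Fq^k$ is spanned by exactly $n/[k]_q$ columns of $\bG$. In particular, up to monomial equivalence, the simplex code is the unique minimizer among $q$-ary linear codes of length $[k]_q$ and dimension $k$.
\end{corollary}

\begin{IEEEproof}
The law $\mu$ of a uniformly random column of $\bG$ is spanning, and Theorem~\ref{thm:main} gives $\E[\cC]=E(\mu)\ge e_k/s\ge e_k$. Equality holds throughout if and only if $s=1$ and $\pi_p=1/[k]_q$ for all $p$, which is the stated condition. For $n=[k]_q$, the condition says that each point occurs once. Equivalently, $\bG$ is obtained from a simplex generator matrix by permuting and rescaling columns.
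\end{IEEEproof}

Keeping the remainder in the convexity step shows how the expected time grows as $\pi$ moves away from $u$.

\begin{corollary}\label{cor:stability}
Let $k\ge2$ and $N=[k]_q$. Every spanning probability law $\pi$ on $\mathrm{PG}(k-1,q)$ satisfies
\[
E(\pi)-E(u)\;\ge\;\frac{e_{k-1}}{(1-1/N)^2}\sum_p\frac{(\pi_p-1/N)^2}{1-\pi_p}\;\ge\;e_{k-1}\,\frac{\|\pi-u\|_2^2}{(1-1/N)^2}.
\]
\end{corollary}

\begin{IEEEproof}
For $x,c\in[0,1)$, we have the identity
\[
\frac{x}{1-x}=\frac{c}{1-c}+\frac{x-c}{(1-c)^2}+\frac{(x-c)^2}{(1-c)^2(1-x)} .
\]
Take $x=\pi_p$ and $c=1/N$, and sum over $p$. The constant terms add up to $N/(N-1)$ and the linear terms to zero. Substituting the result into the first inequality of~\eqref{eq:step}, with $s=1$, gives the first bound. The second follows from $0<1-\pi_p\le1$.
\end{IEEEproof}

The bound in~\cite[Corollary~IV.4]{KEWD26} is the last expression without the factor $e_{k-1}$. This factor is at least $k-1$, because every summand in~\eqref{eq:ek} is at least one.

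\section{Conclusion and Open Problems}\label{sec:conclusion}

The optimality of the simplex code, its uniqueness, and the value of its coverage depth all follow from the single line~\eqref{eq:step}. Two questions lie beyond this argument.

\begin{enumerate}
\item \emph{Other lengths.} By Corollary~\ref{cor:codes}, the value $e_k$ is attained only when $[k]_q$ divides $n$. Optimal codes are also known for the parameters of MDS, first-order Reed--Muller, and Hamming codes~\cite{BSGY25,GGBYR26}. Can the recursion~\eqref{eq:rec}, combined with the integrality of the numbers $n\pi_p$, identify the optimum for further lengths?

\item \emph{Several containers.} In the distributed model of~\cite{KEWD26}, one round can raise the dimension by more than one, and the containers induce different laws on a quotient. Is there an induction hypothesis that is preserved under these quotients and gives sharp bounds for a fixed number of containers?
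\end{enumerate}

\end{document}
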